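# From Locally to Globally Optimal Power Allocation for Energy Harvesting Nodes with Arbitrarily Correlated Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**—An energy harvesting node can optimize its power up to the next energy arrival from timing statistics alone, but its overall throughput depends on what happens afterwards. We determine how much of that future it must know. We consider a slotted Gaussian link over a finite horizon, with an arbitrary joint law of the arrivals and of the (bounded) channel gains. The battery has capacity \(B\) and starts full, and the node knows the conditional law of the future only until \(y\) further units of energy have been harvested. We prove that its minimax throughput loss, relative to the best online policy with complete statistical knowledge, is within absolute constant factors of \(\ln(1+B^2/y^2)\). For \(y=B\), a closed-form policy that uses only mean waiting times loses at most 0.531 bit per channel use. For \(y=2B\), a receding-horizon policy loses at most 0.044 bit. Given the complete statistics, iterating the closed-form rule \(n\) times reaches the optimal online throughput within \(O((\log n)/n)\), with an absolute constant, for finite or infinite batteries. For a finite, initially full battery, this yields a polynomial-time additive approximation scheme based on a simulator of the environment.

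## I. INTRODUCTION

Power allocation policies for energy harvesting transmitters are either offline or online. Offline policies know all arrivals in advance, and the optimal one is given by directional water-filling [2]. Online policies know only the past and a statistical model. The optimal online policy solves a dynamic program, whose state must contain the whole history when the arrivals have general memory.

For independent, identically distributed (i.i.d.) arrivals and a static channel, spending a fixed fraction of the stored energy is within 0.72 bit per channel use of an upper bound on the throughput [3]. A maximin optimal policy for that model is derived in [4]. The 0.72-bit guarantee is extended to block i.i.d. arrivals in [5], and Bernoulli arrivals with lookahead are solved in [6]. The recent paper [7] proposes policies for fading channels and evaluates them numerically. It reports that no satisfactory closed-form solution is available for non-i.i.d. arrivals, and that the structure of the optimal policy under fading is open. For adversarial arrivals, [8] bounds the regret against a prescribed class of policies.

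A different approach is taken in [1]. There, the node knows the distribution of the time to the next arrival and nothing about future amounts. The power profile that maximizes the information sent before that arrival is found exactly. The resulting policy is locally optimal, and its distance from the global optimum is not addressed.

Two other lines of work are related. In storage control, decisions often depend only on the near future [9], and conditions for a finite forecast horizon are studied in [10]. The length of that horizon depends on the instance. For generally correlated processes, [11] and [12] evaluate first-order methods on the fly with a simulator. Their bounds involve the sparsity of the constraints or norms of the problem data, which are not uniformly bounded here.

The aim of this paper is to pass from the local optimization of [1] to the global one without any independence, stationarity or mixing assumption. The key step is to measure the planning window in *harvested energy*, instead of in slots or arrivals. We obtain three results.

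- For a finite, initially full battery, a closed-form policy is within 0.531 bit of the optimal online throughput for every arrival and fading process (Theorem 1).
- In the same setting, the minimax cost of knowing the statistics only \(y\) energy units ahead is of order \(\ln(1+B^2/y^2)\) (Theorems 1, 2 and 4). The relative loss can be kept below \(10B^2/y^2\) at every signal-to-noise ratio (SNR) (Theorem 3).
- For any battery and complete statistics, an explicit recursion converges to the optimal online throughput at a rate that depends on no parameter of the problem (Theorem 5).

Our benchmark is always the optimal *online* policy, whereas the upper bound used in [3] also covers offline policies.

Several ingredients come from elsewhere. Lemma 1 is the logarithmic consumption rule under an uncertain lifetime [13], in the general form studied in [14]. Averaging over shifted windows is used, with windows measured in time, in [15]. The recursion is an alternating minimization in the sense of [16], [17], and its analysis uses their telescoping argument together with a smoothed competitor, as in [18]. The new elements are the decomposition along the energy axis, the comparison principle of Theorem 2, the converse, and the resulting uniform bounds.

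We write \(\mathbb E_t\) for expectation given the observations up to slot \(t\), \(f'\) for the right derivative of \(f\), \(|J|\) for the length of \(J\), and \((x)^+=\max\{x,0\}\).

## II. SYSTEM MODEL

At the start of slot \(t=1,\dots,T\), the node observes \(O_t=(Y_t,h_t,S_t)\). Here \(Y_t\ge0\) is the harvested energy, \(h_t\in[0,h_{\max}]\) is the channel gain divided by the noise power, and \(S_t\) is real-valued side information. The observation \(O_1\) is deterministic, and \(Y_1>0\) includes the initial charge. The transition kernels of \((O_t)\) are arbitrary but unaffected by the node. We call them the *environment*. The finite bound \(h_{\max}\) may depend on the environment.

Let \(A_t=Y_1+\dots+Y_t\). An online policy chooses the power \(p_t\in[0,X_t]\) as a function of \(O_1,\dots,O_t\), where the stored energy is

\[
X_1=\min\{Y_1,B\},\qquad X_{t+1}=\min\{X_t-p_t+Y_{t+1},B\}. \tag{1}
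\]

Unrolling (1) shows that a nonnegative sequence is feasible if and only if

\[
\sum_{i=1}^t p_i\le A_t,\qquad \sum_{i=s}^t p_i\le B+A_t-A_s\qquad(1\le s\le t\le T). \tag{2}
\]

With \(u_t(p)=\ln(1+h_tp)\), the throughput is

\[
\Theta(p)=\frac1T\,\mathbb E\sum_{t=1}^T u_t(p_t),
\]

and \(\Theta^*\) is its maximum over online policies. Division by \(2\ln2\) gives bits per real channel use. **Except in Theorem 5, we assume \(B<\infty\) and \(Y_1=B\).**

Let \(\tau(b)\) be the first slot with \(A_t\ge b\), or \(T+1\) if there is none. For \(y>0\), the *\(y\)-forecast* at slot \(t\) is the conditional law of the random-length string

\[
(O_{t+1},\dots,O_{\tau(A_t+y)-1}).
\]

A *\(y\)-rule* chooses a feasible \(p_t\), possibly at random, from \(T\) and the observations and \(y\)-forecasts received so far. The same rule must be used in every environment. The cost of this partial knowledge is

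\[
G(y)=\inf_{y\text{-rules}}\ \sup_{T,\ \text{environments}}\ \big[\Theta^*-\Theta(p)\big].
\]

When every nonzero arrival is at least \(y\), the forecast stops at the next arrival, as the planning window of [1] does.

## III. TRANSMIT POWER OPTIMIZATION

Label the harvested energy by \(a>0\) in order of arrival, and let \(J_t=((A_t-B)^+,A_t]\). A *split* is a measurable family of causal fractions \(q_t(a)\ge0\) that vanish for \(a\notin J_t\) and satisfy \(\sum_tq_t(a)\le1\). Every split defines a feasible policy \(p_t=\int q_t(a)\,da\), because \(\sum_{i=s}^tp_i\le A_t-(A_s-B)^+\), which implies (2).

Conversely, for a feasible policy put \(C_t=A_t-X_t\). By (1),

\[
I_t=(C_t,C_t+p_t]\subseteq J_t,\qquad C_{t+1}\ge C_t+p_t. \tag{3}
\]

The following lemma tells us how to spend a single label.

**Lemma 1:** Let \(w_t\ge0\) be bounded causal weights. Define their *profile* \(q\) by

\[
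D_t=\mathbb E_t\sum_{s\ge t}w_s,\qquad q_t=R_t\frac{w_t}{D_t},\qquad R_1=1,\quad R_{t+1}=R_t-q_t, \tag{4}
\]

with \(q_t=0\) if \(D_t=0\). Then \(\sum_tq_t\le1\), and almost surely \(q_t>0\) whenever \(w_t>0\). For every causal \(\tilde q\ge0\) with \(\sum_t\tilde q_t\le1\),

\[
\mathbb E\sum_{t:\,w_t>0}w_t\frac{\tilde q_t}{q_t}\le\mathbb E\sum_tw_t. \tag{5}
\]

*Proof:* If \(D_t>0\), then \(R_{t+1}=R_t\,\mathbb E_t[D_{t+1}]/D_t\ge0\). By induction, \(D_t>0\) implies \(R_t>0\) almost surely. This gives the first two claims.

Set \(M_t=D_t/R_t\) if \(D_t>0\), and \(M_t=0\) otherwise. Where \(\mathbb E_tD_{t+1}>0\) we have \(\mathbb E_tM_{t+1}=M_t\), and elsewhere \(M_{t+1}=0\) almost surely. Hence, with \(\tilde R_t=1-\sum_{s<t}\tilde q_s\),

\[
M_t\tilde R_t\ge M_t\tilde q_t+\mathbb E_t[M_{t+1}\tilde R_{t+1}].
\]

Summing gives \(\mathbb E\sum_tM_t\tilde q_t\le M_1=\mathbb E\sum_tw_t\). Finally, \(M_t=w_t/q_t\) when \(w_t>0\). ∎

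### A. Short forecasts: a closed-form policy

**Theorem 1:** Let \(0<y\le B\) and \(\rho=1+B/y\). Let \(R_t(a)\) be the fraction of label \(a\) not spent before slot \(t\). In slot \(t\), spend only the labels in \((A_t-y,A_t]\), according to

\[
q_t(a)=\frac{R_t(a)}{\mathbb E_t[\tau(a+y)]-t},\qquad p_t=\int_{A_t-y}^{A_t}q_t(a)\,da. \tag{6}
\]

This is a \(y\)-rule, and in every environment

\[
\Theta^*-\Theta(p)\le\begin{cases}\rho/e,&\rho\le e,\\ \ln\rho,&\rho\ge e.\end{cases}
\]

For \(y=B\), the loss is at most \(2/e\), which is less than 0.531 bit per channel use.

*Proof:* Equation (6) is the profile of the weights \(w_t(a)=\mathbf 1\{a\le A_t<a+y\}\). It is a split because \(y\le B\le A_t\). It uses only \(y\)-forecasts because \(a+y\le A_t+y\).

Let \(\tilde p\) be any online policy. The slots with \(w_t(a)=1\) are consecutive, and \(A_t\) grows by less than \(y\) over them. By (2), \(\sum_tw_t(a)\tilde p_t\le B+y\), so Lemma 1 gives

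\[
\mathbb E\sum_{t:\,w_t(a)=1}\frac{\tilde p_t}{q_t(a)}\le(B+y)\,\mathbb E\sum_tw_t(a).
\]

By the Cauchy–Schwarz inequality, \(1/p_t\le y^{-2}\int_{A_t-y}^{A_t}da/q_t(a)\). Integrating over \(a\) and using \(\int w_t(a)\,da=y\), we obtain

\[
\mathbb E\sum_t\tilde p_t/p_t\le\rho T.
\]

For every \(c\ge e\),

\[
u_t(\tilde p_t)-u_t(p_t)\le\Big(\ln\frac{\tilde p_t}{p_t}\Big)^+\le\ln c-1+\frac{\tilde p_t}{c\,p_t}.
\]

Averaging with \(c=\max\{e,\rho\}\) completes the proof. ∎

### B. Long forecasts: quadratic decay of the loss

The optimal online policy is described by \(W_T=0\) and, for \(x,z\ge0\),

\[
V_t(x)=\max_{0\le p\le x}\{u_t(p)+W_t(x-p)\},\qquad
W_t(z)=\mathbb E_tV_{t+1}(\min\{z+Y_{t+1},B\}). \tag{7}
\]

For a level \(b\), define the local functions \(V_t^b,W_t^b\) on \(\{A_t<b\}\) by the same recursion, with the factor \(\mathbf 1\{A_{t+1}<b\}\) inserted in the expectation. They count only the information sent before \(\tau(b)\). For \(b=A_t+y\), they are determined by the \(y\)-forecast. By induction, all these functions are concave, nondecreasing and \(h_{\max}\)-Lipschitz.

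The next theorem shows that the local problem determines the true marginal value of energy up to a fixed factor, whatever follows the window.

**Theorem 2:** Let \(y>B\), \(\kappa=y/(y-B)\) and \(b=A_t+y\). In every environment,

\[
(W_t^b)'(z)\le W_t'(z)\le\kappa\,(W_t^b)'(z)\qquad(z\ge0). \tag{8}
\]

Let \(\theta=(\kappa-1)/\ln\kappa\). The \(y\)-rule that transmits the smallest maximizer of \(u_t(p)+\theta W_t^{A_t+y}(X_t-p)\) over \([0,X_t]\) satisfies

\[
\Theta^*-\Theta(p)\le\frac18\ln^2\frac{y}{y-B}. \tag{9}
\]

*Proof:* For any function \(f\) among \(u_s,V_s,W_s,V_s^b,W_s^b\) and any \(\mu>0\), let \(d_f(\mu)\) be the smallest maximizer of \(f(x)-\mu x\) on \([0,\infty)\). Then \(f'(x)>\mu\) if and only if \(x<d_f(\mu)\). Writing \(Y=Y_{s+1}\), we get from (7)

\[
d_{V_s}=d_{u_s}+d_{W_s},\qquad W_s'(z)=\mathbb E_s\big[\mathbf 1\{z+Y<B\}\,V_{s+1}'(z+Y)\big]. \tag{10}
\]

The local functions satisfy the same identities, with the extra indicator in the second. Backward induction through (10) gives the first inequality in (8).

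For the second, fix \(b\). On \(\{A_s<b\}\), put \(r=b-A_s\) and

\[
g_r(z)=\min\{z,\ \kappa(z+r-B)-r\}.
\]

This function is continuous and strictly increasing, with slopes \(1\) and \(\kappa\). It satisfies \(g_r(z)+Y=g_{r-Y}(z+Y)\). We show by backward induction on \(s\) that, whenever \(0\le\tilde z\le g_r(z)\),

\[
W_s'(z)\le\kappa(W_s^b)'(\tilde z),\qquad V_s'(z)\le\kappa(V_s^b)'(\tilde z). \tag{11}
\]

*The inequality for \(W_s\).* It is trivial for \(s=T\). For \(s<T\), the condition \(g_r(z)\ge0\) forces \(z+r>B\). On the event \(z+Y<B\), we therefore have

\[
A_{s+1}<b,\qquad \tilde z+Y<B,\qquad \tilde z+Y\le g_{r-Y}(z+Y).
\]

The claim follows from (10) and the inequality for \(V_{s+1}\).

*The inequality for \(V_s\).* We first show that

\[
d_{W_s^b}(\mu)\ge g_r(d_{W_s}(\kappa\mu)).
\]

If \(0\le\tilde z<g_r(d_{W_s}(\kappa\mu))\), continuity gives a \(z<d_{W_s}(\kappa\mu)\) with \(\tilde z\le g_r(z)\). The inequality for \(W_s\) then yields \((W_s^b)'(\tilde z)>\mu\), as required.

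Next, \(d_{u_s}(\mu)=(1/\mu-1/h_s)^+\ge\kappa\,d_{u_s}(\kappa\mu)\), where both sides are zero if \(h_s=0\). Hence

\[
g_r(d_{V_s}(\kappa\mu))\le g_r(d_{W_s}(\kappa\mu))+\kappa\,d_{u_s}(\kappa\mu)\le d_{V_s^b}(\mu).
\]

If \(V_s'(z)>\kappa\mu\), it follows that \(\tilde z\le g_r(z)<d_{V_s^b}(\mu)\), and so \((V_s^b)'(\tilde z)>\mu\). This proves (11). Since \(g_y(z)=\min\{z,\kappa z\}=z\), we obtain (8).

*The loss.* Telescoping (7) along the trajectory of the rule gives

\[
T(\Theta^*-\Theta(p))=\mathbb E\sum_t\Delta_t,\qquad \Delta_t=V_t(X_t)-u_t(p_t)-W_t(X_t-p_t).
\]

If \(h_t=0\), then \(p_t=0\) and \(\Delta_t=0\). Otherwise, let \(p^\circ\) attain \(V_t(X_t)\), and put \(\nu=p_t+1/h_t\) and \(\xi=(p^\circ+1/h_t)/\nu\). The optimality of \(p_t\) in the local problem, combined with (8), gives the following.

- If \(p^\circ<p_t\), then \(W_t'(z)\le\kappa/(\theta\nu)\) for \(z\ge X_t-p_t\).
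- If \(p^\circ>p_t\), then \(W_t'(z)\ge1/(\theta\nu)\) for \(z<X_t-p_t\).

With \(c=\kappa/\theta\) or \(c=1/\theta\), respectively,

\[
\Delta_t\le\ln\xi-c(\xi-1)\le c-1-\ln c.
\]

By the choice of \(\theta\), both values of \(c\) give \(\ln\theta-1+1/\theta\). This equals \(\ln(1-\alpha+\alpha\kappa)-\alpha\ln\kappa\) for \(\alpha=(\theta-1)/(\kappa-1)\in(0,1)\). Hoeffding's lemma states that \(\ln(1-\alpha+\alpha e^\lambda)-\alpha\lambda\le\lambda^2/8\). Taking \(\lambda=\ln\kappa\) gives (9). ∎

Additive bounds say little at low SNR. A different rule makes the relative loss quadratic as well.

**Theorem 3:** For every \(y>0\), there is a \(y\)-rule such that, in every environment,

\[
\Theta(p)\ge(1-10B^2/y^2)\,\Theta^*.
\]

*Proof:* Put \(\beta=B/y\), and choose the energy unit so that \(y=2\) and \(B=2\beta\). Consider the probability densities

\[
\varphi(x)=\tfrac{15}{16}\big((1-x^2)^+\big)^2,\qquad \chi(x)=\frac1{1+\beta}\,\varphi\Big(\frac x{1+\beta}\Big).
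\]

For \(|x|<1\) and \(|\gamma|\le\beta\),

\[
\ln\frac{\varphi(x)}{\chi(x-\gamma)}=5\ln(1+\beta)-2\ln\Big(1+\frac{\beta+\gamma}{1-x}\Big)-2\ln\Big(1+\frac{\beta-\gamma}{1+x}\Big).
\]

Under \(\varphi\), the means of \((1\pm x)^{-1}\) and \((1\pm x)^{-2}\) are \(5/4\) and \(5/2\). Using \(v-v^2/2\le\ln(1+v)\le v\) for \(v\ge0\), we get

\[
\int\varphi(x)\ln\frac{\varphi(x)}{\chi(x-\gamma)}\,dx\le5\beta-5\beta+5(\beta^2+\gamma^2)\le10\beta^2. \tag{12}
\]

Introduce a planner for each \(c\in\mathbb R\). It owns the share \(\chi(a+\beta-c)\) of label \(a\), and it is active when \(\varphi_t^c=\varphi(A_t-c)>0\). In each active slot, it causally chooses an interval \(I_t^c\subseteq J_t\) to the right of its earlier intervals, and contributes

\[
p_t^c=\int_{I_t^c}\chi(a+\beta-c)\,da.
\]

It maximizes \(\mathbb E\sum_t\varphi_t^c\,u_t(p_t^c/\varphi_t^c)\), where the sum is over its active slots. This dynamic program has compact action sets and continuous rewards, so it has a solution that is measurable in \(c\). From an active slot \(t\), it involves only slots before \(\tau(c+1)\le\tau(A_t+y)\).

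The shares of each label integrate to one. Hence \(p_t=\int p_t^c\,dc\) comes from a split and defines a \(y\)-rule. Since \(\int\varphi_t^c\,dc=1\), concavity shows that \(T\Theta(p)\) is at least the integral of the planners' optimal values.

Each planner could use the intervals (3) of an optimal policy \(p^*\). If \(p_t^*>0\), this gives \(p_t^c/\varphi_t^c=p_t^*\xi_t^c\), where \(\xi_t^c\) is the average of \(\chi(a+\beta-c)/\varphi_t^c\) over \(a\in I_t\). For such \(a\), we have \(|A_t-a-\beta|\le\beta\). Jensen's inequality and (12) therefore give \(\int\varphi_t^c\ln\xi_t^c\,dc\ge-10\beta^2\). With \(P=h_tp_t^*\),

\[
\int\varphi_t^c\ln(1+P\xi_t^c)\,dc\ge\ln(1+P)+\frac P{1+P}\int\varphi_t^c\ln\xi_t^c\,dc\ge(1-10\beta^2)\ln(1+P).
\]

Summing over \(t\) and taking expectations proves the claim. ∎

### C. Converse

**Theorem 4:** For every \(y>0\),

\[
G(y)\ge\max\Big\{\ln\frac By,\ \frac{B^2}{8(2y+B)^2}\Big\}.
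\]

This holds even if the environments are restricted to deterministic arrivals and a constant gain.

*Proof:* Fix a rule and a gain \(h\). On deterministic environments, we may replace randomized powers by their means. These are feasible by (2) and no worse by concavity.

We build the arrivals block by block. The first block opens with \(Y_1=B\), and each later block opens with an arrival of size \(B+y\). Every policy thus starts every block with a full battery, and no forecast depends on the contents of later blocks. Suppose that, after any past, we can choose a block of bounded length on which the rule loses at least \(g\) per slot. Letting \(T\to\infty\) then gives a loss of at least \(g\), since the loss on a final incomplete block is nonnegative.

*First bound.* Assume \(y<B\), and fix integers \(K,N\ge2\). A block has up to \(K\) stages, and stage \(k\) lasts \(N^k\) slots. Each stage after the first opens with an arrival \(y\), and there are no other arrivals. During a stage, the forecasts do not reveal whether it is the last one.

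Let \(c_k\le B\) be the energy that the rule spends in stage \(k\) when all \(K\) stages are run. By (2), \(\sum_kc_k\le B+(K-1)y\), so \(c_k\le y+B/K\) for some \(k\). End the block after that stage.

An informed policy can spend \(y\) evenly in each earlier stage and \(B\) evenly in stage \(k\). By concavity, its advantage is at least

\[
N^k\ln\frac{N^k+hB}{N^k+h(y+B/K)}-\sum_{j<k}N^j\ln\frac By.
\]

We have \(\sum_{j<k}N^j\le N^k/(N-1)\). Dividing by the block length and letting \(h\), \(N\) and \(K\) tend to infinity, in this order, gives \(\ln(B/y)\).

*Second bound.* Let \(\delta=y/N\) with \(N\) large. The opening slot is followed by \(2N-1\) slots with arrival \(\delta\), and then by \(m\) slots with no arrival, where \(m\in\{0,\lfloor B/\delta\rfloor-1\}\). The block has length \(L=2N+m\) and offers at most \(Q=B+(2N-1)\delta\) units of energy.

The constant power \(Q/L\) is feasible. Indeed, it is at least \(\delta\), so the battery never overflows and the residual energy decreases to zero.

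The forecasts in the first \(N\) slots do not depend on \(m\), and so neither does the energy \(c\) that the rule spends in them. Its loss per slot is at least

\[
\ln\Big(1+\frac{hQ}L\Big)-\frac NL\ln\Big(1+\frac{hc}N\Big)-\frac{L-N}L\ln\Big(1+\frac{h(Q-c)}{L-N}\Big).
\]

This is the binary relative entropy between \(N/L\) and \((N+hc)/(L+hQ)\). By Pinsker's inequality, it is at least twice their squared difference.

As \(h\to\infty\), the second number tends to \(c/Q\), uniformly in \(c\in[0,Q]\) and for both values of \(m\). As \(N\to\infty\), the two values of \(N/L\) differ by \(B/(2(2y+B))\) in the limit. One of them is at least half this distance from \(c/Q\). Choosing the corresponding \(m\) gives the bound. ∎

### D. Reaching the global optimum

Assume now that the whole environment is known. The optimum can be approached by applying Lemma 1 repeatedly, with each label weighted by its share of the received power.

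**Theorem 5:** Let \(0<B\le\infty\) and \(Y_1>0\). Set \(w_t^0(a)=\mathbf 1\{a\in J_t\}/(2|J_t|)\). For \(n\ge1\), let \(q^n(a)\) be the profile (4) of \(w^{n-1}(a)\), and set

\[
p_t^n=\int q_t^n(a)\,da,\qquad w_t^n(a)=\frac{h_tq_t^n(a)}{1+h_tp_t^n}. \tag{13}
\]

In every environment, each \(p^n\) is a feasible online policy, \(\Theta(p^n)\) is nondecreasing in \(n\), and

\[
\Theta^*-\Theta(p^n)\le\frac{1+\ln(2n+2)}n. \tag{14}
\]

*Proof:* The weights are bounded and vanish outside \(J_t\), so each \(q^n\) is a split. By Lemma 1, \(q_t^n(a)\) and \(w_t^n(a)\) are almost surely positive when \(a\in J_t\) and \(h_t>0\).

Adjoin to the label axis an atom \(*\) of unit mass, which represents the noise. Put

\[
f_t^n(*)=1,\qquad f_t^n(a)=h_tq_t^n(a),\qquad Z_t^n=1+h_tp_t^n.
\]

Then \(w_t^n=f_t^n/Z_t^n\) is a probability density on the enlarged space. So is \(w_t^0\), with \(w_t^0(*)=1/2\). For any split \(\tilde q\), define \(\tilde p,\tilde f,\tilde Z,\tilde w\) in the same way, and let

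\[
H_n=\frac1T\,\mathbb E\sum_t\int\tilde w_t\ln\frac{\tilde w_t}{w_t^n}\ \ge0.
\]

*One step.* Where \(\tilde w_t>0\), the inequality \(\ln v\le v-1\) gives

\[
\tilde w_t\ln\frac{w_t^{n-1}}{w_t^n}
=\tilde w_t\ln\frac{Z_t^n}{\tilde Z_t}+\tilde w_t\ln\frac{w_t^{n-1}\tilde f_t}{\tilde w_tf_t^n}
\le\tilde w_t\ln\frac{Z_t^n}{\tilde Z_t}+w_t^{n-1}\frac{\tilde f_t}{f_t^n}-\tilde w_t.
\]

The ratio \(\tilde f_t/f_t^n\) equals \(1\) at \(*\) and \(\tilde q_t/q_t^n\) elsewhere. Applying (5) to each label gives

\[
\mathbb E\sum_t\int_{\tilde w_t>0}w_t^{n-1}\frac{\tilde f_t}{f_t^n}\le\mathbb E\sum_t\int w_t^{n-1}=T.
\]

Therefore, whenever \(H_{n-1}<\infty\),

\[
H_n+\Theta(\tilde p)-\Theta(p^n)\le H_{n-1}. \tag{15}
\]

For \(n\ge2\), the choice \(\tilde q=q^{n-1}\) makes \(H_{n-1}=0\) and proves monotonicity. Summing (15) then gives, for every split,

\[
\Theta(\tilde p)-\Theta(p^n)\le H_0/n. \tag{16}
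\]

*A near-optimal split with small \(H_0\).* Take the intervals (3) of an optimal policy \(p^*\). For \(0<\epsilon<1\) and \(v\in[0,1]\), let

\[
I_t(v)=(1-\epsilon)I_t+\epsilon\big[(1-v)(A_t-B)^++vA_t\big].
\]

These intervals lie in \(J_t\). For fixed \(v\), they are disjoint, because the bracket is nondecreasing in \(t\). Hence

\[
\tilde q_t(a)=\int_0^1\mathbf 1\{a\in I_t(v)\}\,dv
\]

is a split with \(\tilde p=(1-\epsilon)p^*\). In particular, \(\Theta(\tilde p)\ge\Theta^*+\ln(1-\epsilon)\).

The interval \(I_t(v)\) has length \(\tilde p_t\) and moves at speed \(\epsilon|J_t|\) as \(v\) varies. Thus \(\tilde q_t(a)\le\tilde p_t/(\epsilon|J_t|)\), and so \(\tilde w_t(a)\le1/(\epsilon|J_t|)\). Also \(\tilde w_t(*)\le1\). It follows that \(\tilde w_t/w_t^0\le2/\epsilon\) and \(H_0\le\ln(2/\epsilon)\). Taking \(\epsilon=1/(n+1)\) in (16) gives (14). ∎

For a finite, initially full battery, \(p^1\) is exactly the policy (6) with \(y=B\).

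### E. Remarks and discussion

Theorems 1, 2 and 4 determine the order of the cost of partial statistical knowledge.

**Corollary 1:** For all \(B,y>0\),

\[
\frac1{128}\ln\Big(1+\frac{B^2}{y^2}\Big)\le G(y)\le\frac32\ln\Big(1+\frac{B^2}{y^2}\Big).
\]

Moreover, \(G(y)=\ln(B/y)+O(y/B)\) as \(y/B\to0\). As \(y/B\to\infty\),

\[
\tfrac1{32}-o(1)\le (y/B)^2\,G(y)\le\tfrac18+o(1).
\]

*Proof:* Let \(\beta=B/y\). Theorem 4 gives \(G\ge\beta^2/128\) for \(\beta\le2\), and \(G\ge\ln\beta\ge\frac13\ln(1+\beta^2)\) for \(\beta\ge2\).

For \(\beta\ge1\), Theorem 1 gives \(G\le\max\{1,\ln(1+\beta)\}\). For \(0.9\le\beta\le1\), it gives \(G\le2/e\), because a \(B\)-rule is also a \(y\)-rule. For \(\beta\le0.9\), Theorem 2 gives \(G\le\beta^2\). Each bound is at most \(\frac32\ln(1+\beta^2)\) on its range. The asymptotic statements follow from the same three theorems. ∎

In particular, knowledge of the next arrival time cannot ensure a bounded loss over all environments. In the first construction of Theorem 4, the node knows that time exactly and still loses nearly \(\ln(B/y)\). We have not determined the constant between \(1/32\) and \(1/8\).

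The number of rounds in Theorem 5 does not depend on \(T\). The iterates can therefore be evaluated by recursive sampling, following the idea of [11], [12].

**Corollary 2:** Let \(Y_1=B<\infty\), let \(h_{\max}\) be known, and put \(\Gamma=1+\ln(1+Bh_{\max})\). Suppose that a simulator returns independent continuations of any given history. For \(0<\epsilon<1/2\), there is a randomized online policy with throughput at least \(\Theta^*-\epsilon\) that uses

\[
(T\Gamma/\epsilon)^{O(\epsilon^{-2}\ln^2(1/\epsilon))}
\]

simulator calls and operations on real numbers.

*Proof:* It suffices to obtain a loss of \(O(\epsilon)\). Cut the label axis into cells of length \(B/m\), where \(m=\lceil4/\epsilon\rceil\). In the recursion, replace \(J_t\) by the union \(\bar J_t\) of the cells that it contains. All iterates are then constant on cells, and \(w_t^k(a)\le m/B\). In each use of (4), also add a fictitious slot \(T+1\) with weight \((\epsilon/B)\mathbf 1\{a\in\bigcup_t\bar J_t\}\).

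The added weight has total mass at most \(\epsilon T\), so (15) holds with \(\epsilon\) added on the right. Construct \(\tilde q\) with \(v\) uniform on \([1/4,3/4]\). It is then supported in \(\bar J_t\), and \(H_0\le\ln(4/\epsilon)\). For \(n=\lceil\epsilon^{-1}\ln(4/\epsilon)\rceil\), summation and concavity show that the feasible policy \(\bar p=\frac1n\sum_{k=1}^np^k\) loses \(O(\epsilon)\).

For \(a\in\bar J_t\), equation (4) can be written as

\[
q_t=\frac{w_t}{w_t+F_t}\prod_{s<t:\ a\in\bar J_s}\frac{F_s}{w_s+F_s},\qquad F_s=\mathbb E_s\sum_{i=s+1}^{T+1}w_i.
\]

The sum inside the expectation lies in \([\epsilon/B,(T+1)m/B]\). To evaluate round \(k\) along a history, draw \(N\) continuations from each of its prefixes. Evaluate round \(k-1\) along them and along the history itself, and replace each \(F_s\) by a sample mean. This takes at most \(TN+1\) recursive evaluations.

Suppose that every sample mean, computed with the exact weights, is within a factor \(e^{\pm\gamma}\) of its expectation. The logarithmic errors \(\gamma_k\) of the round-\(k\) powers and weights then satisfy \(\gamma_0=0\) and \(\gamma_k\le4T(\gamma_{k-1}+\gamma)\). For \(\gamma=\epsilon(8T)^{-n}\), they are all at most \(\epsilon\).

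By Hoeffding's inequality, a given sample mean fails with probability at most \(2\exp(-c_0N\gamma^2\epsilon^2/(Tm)^2)\), for an absolute constant \(c_0>0\). At most \(mT^2(TN+2)^n\) means are computed over the whole horizon. Thus some \(N=(T\Gamma/\epsilon)^{O(n)}\) makes the total failure probability at most \(\epsilon/\Gamma\).

Transmit \(e^{-\epsilon}\) times the estimate of \(\bar p_t\), clipped at \(X_t\). If no mean fails, the unclipped power lies in \([e^{-2\epsilon}\bar p_t,\bar p_t]\). Clipping is then inactive by (2), and the additional loss is at most \(2\epsilon\). Failures cost at most \(\epsilon\) in expectation. The total work is \((T\Gamma/\epsilon)^{O(n^2)}\). ∎

For fixed \(\epsilon\), this cost is polynomial in the horizon and independent of the number of possible histories. The exponent is large, so the corollary is a complexity statement and not a practical algorithm.

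## IV. NUMERICAL EXAMPLES

### A. Performance bounds

The table evaluates Theorems 1, 2 and 4 in bits per real channel use.

| \(y/B\) | 1/16 | 1/4 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|---|
| Lower bound on \(G\) | 2.000 | 1.000 | 0.010 | 0.0036 | 0.0011 | 0.0002 |
| Upper bound on \(G\) | 2.044 | 1.161 | 0.531 | 0.044 | 0.0075 | 0.0011 |

For very short forecasts, each doubling of \(y\) is worth about half a bit in the worst case. Beyond two battery capacities, all further statistical knowledge is worth at most 0.044 bit.

### B. Case study: renewal arrivals

Let the epochs between arrivals have i.i.d. integer lengths \(\ell\) with finite mean \(\eta\), as in a slotted version of [1]. Let the amounts be positive, i.i.d. and independent of the epochs, with a constant gain and no side information. Denote by \(U(x)\) the mean number of arrivals needed to collect at least \(x\) units. If the last arrival occurred \(j\) slots ago, Wald's identity shows that the denominator in (6) tends, as \(T\to\infty\), to

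\[
\mathbb E[\ell-j\mid\ell>j]+\eta\,\big(U(a+y-A_t)-1\big).
\]

The first term is determined by the timing statistics used in [1]. The second is the only place where the amounts enter. For exponential amounts with mean \(\bar Y\), it equals \(\eta(a+y-A_t)/\bar Y\).

If every arrival fills the battery and \(y=B\), the second term vanishes and (6) becomes \(p_t=B\Pr\{\ell>j\}/\eta\). This is the slotted, high-SNR form of the profile in [1]. For geometric epochs, it reduces to the fixed fraction policy of [3].

## V. CONCLUSIONS

Local planning is globally near-optimal when its window is measured in harvested energy. For a finite, initially full battery, the minimax cost of a window of \(y\) energy units is of order \(\ln(1+B^2/y^2)\), with no restriction on the dependence of arrivals and fading. Mean waiting times over one battery capacity already give a closed-form policy within 0.531 bit of the online optimum. With complete statistics, reweighting and repeating the same rule approaches that optimum at a universal rate, for finite and infinite batteries.
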